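\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[Sliced 1-Wasserstein distances in growing dimension]{Central limit theorems for the max-Sliced and the Sliced 1-Wasserstein distance in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sliced Wasserstein distances are meant for high-dimensional data, but their classical null limit laws keep the dimension fixed and depend on the whole unknown distribution. We find the limit law of the empirical max-Sliced 1-Wasserstein distance when the dimension $d$ tends to infinity with the sample size $n$, for one sample and for two samples from the same distribution. We assume that, for some $q>2$, the $L^q$ norms of all centered one-dimensional projections are at most a fixed multiple of $(\tr\Sigma/d)^{1/2}$, where $\Sigma$ is the covariance matrix, and that $d(\log n)^{3/2}=o(n^{1/2-1/q})$. No independence of coordinates, symmetry, density or concentration property is required. The distance then equals the Euclidean distance between the means, up to an error of smaller order than its fluctuations. Hence it is asymptotically normal, with centering and scale determined by $\tr\Sigma$ and $\tr\Sigma^2$. Under a dimension-free Poincar\'e inequality and for $d\le n^{1/2-\epsilon}$, we prove that the Sliced 1-Wasserstein distance has the same standardized fluctuation. As an application, we calibrate the max-Sliced two-sample test by a normal quantile, without resampling or sample splitting.
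\end{abstract}

\maketitle

\section{Introduction}
The empirical Wasserstein distance converges very slowly in high dimension. A common remedy is to compare one-dimensional projections. Averaging over directions gives the Sliced 1-Wasserstein distance $SW_1$, and taking the worst direction gives the max-Sliced 1-Wasserstein distance $MSW_1$. To use either distance for inference, one needs its distribution when the measures being compared differ only by sampling error.

Xu and Huang \cite{XH} and Goldfeld, Kato, Rioux and Sadhu \cite{GKRS} found these distributions in fixed dimension. In particular, $\sqrt n\,MSW_1(\mu_n,\mu)$ converges to the supremum of a Gaussian process over all functions $f(\theta^Tx)$, with $f$ a 1-Lipschitz function and $\theta$ a unit vector. This limit has no closed form and depends on all of $\mu$. These theorems also leave open what happens when the dimension is large, which is the situation that motivates slicing.

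We show that the answer becomes explicit in that situation. Normalize the covariance matrix by $\tr\Sigma=d$. Suppose that the projections have uniformly bounded moments of some order $q>2$, and that $d\to\infty$ with $d(\log n)^{3/2}=o(n^{1/2-1/q})$. Then
\[
\sqrt n\,MSW_1(\mu_n,\mu)=\sqrt n\,\|\bar X-\E X\|+o_{L^1}(1).
\]
Both sides have size $\sqrt d$ and fluctuations of order one. If $\Sigma$ is the identity, it follows that $\sqrt n\,MSW_1(\mu_n,\mu)-\sqrt d$ converges in law to $N(0,1/2)$, whatever the other features of $\mu$.

\subsection{Contributions}
\begin{itemize}
\item Under the two conditions just stated, we prove a central limit theorem for $MSW_1$ in growing dimension, for one and two samples (Theorem \ref{thm:main}). We also identify the high-dimensional behavior of the fixed-dimension limit variable (Theorem \ref{thm:limit}).
\item The proof uses three comparison inequalities. The first is a Gaussian contraction principle with constant one that holds for all Lipschitz functions at once. The second shows that contraction is strict in high dimension for every Lipschitz function other than $u\mapsto\pm u$. The third compares empirical and Gaussian processes through the Wright--Fisher diffusion.
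\item Under a dimension-free Poincar\'e inequality and for $d\le n^{1/2-\epsilon}$, we prove a central limit theorem for $SW_1$ with explicit constants (Theorem \ref{thm:sw}).
\item Under the conditions of Theorem \ref{thm:main}, we give a closed-form critical value for the max-Sliced two-sample test. The test has asymptotically exact level and rejects whenever the corresponding test of means does (Corollary \ref{cor:test}).
\end{itemize}

\subsection{Related works}
The limit law of $W_1$ on the line is due to \cite{dBGM}. For sliced distances in fixed dimension see \cite{XH,GKRS,XNW}. The dependence of the max-Sliced error on the dimension has been studied up to constant or logarithmic factors in \cite{NWR,NGSK,Bo,BM}. In our setting, Boedihardjo's bounds \cite{Bo} give $c\sqrt d\le\sqrt n\,\E MSW_1(\mu_n,\mu)\le C\sqrt d$. A limit law requires this expectation up to an additive $o(1)$. Uniform versions of the contraction principle were proved in \cite{Ma,CR,BM}. They lose a constant factor, which our argument cannot afford.

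The worst projection of a standard Gaussian sample is a classical subject in projection pursuit \cite{DF,BKN}. The closest result to ours is that of Montanari and Zhou \cite{MZ}: when $n/d\to\alpha$, the attainable limits of the projections have $W_2$-radius exactly $\alpha^{-1/2}$ about the normal law. That result allows a larger dimension than ours, but it is specific to Gaussian data and concerns the first order. We know of no published limit law for $MSW_1$ or $SW_1$ in growing dimension.

Tests based on sliced distances have been calibrated by concentration bounds \cite{WGX}, by the bootstrap \cite{XH} and by permutations \cite{TS}. Our critical value has the form used in the mean tests of \cite{BS,CQ}. Energy and kernel statistics are known to reduce to low-order moments in high dimension \cite{ZS}, and Theorem \ref{thm:sw} is in that spirit. Theorem \ref{thm:main} needs a different argument, because exceptional directions cannot be averaged out of a maximum.

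\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and $I_A$ is the indicator of $A$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The set of 1-Lipschitz functions on $\R$ that vanish at zero is $\cL$, and $\iota(u)=u$. For $f:\R\to\R$ and $v\in\R^d$, put $f_v(x)=f(v^Tx)$. The constants $c,C>0$ may change between occurrences. They may depend on the parameters $q,L$ below, but never on the dimension or the sample sizes.

\section{Background}
\subsection{The Sliced and the max-Sliced 1-Wasserstein Distance}
Let $\theta_\#\mu$ be the image of $\mu$ under $x\mapsto\theta^Tx$, and let $\sigma$ be the uniform law on $S^{d-1}$. Then
\[
SW_1(\mu,\nu)=\int_{S^{d-1}}W_1(\theta_\#\mu,\theta_\#\nu)\,d\sigma(\theta),\qquad
MSW_1(\mu,\nu)=\max_{\theta\in S^{d-1}}W_1(\theta_\#\mu,\theta_\#\nu).
\]
On the line, $W_1$ is the $L^1$ distance between distribution functions. Kantorovich--Rubinstein duality gives
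\[
MSW_1(\mu,\nu)=\|\mu-\nu\|_{\cF}:=\sup_{h\in\cF}|\mu(h)-\nu(h)|,\qquad \cF=\{f_\theta:f\in\cL,\ \theta\in S^{d-1}\}.
\]
Taking $f=\iota$ shows that $MSW_1$ is at least the Euclidean distance between the means.

\subsection{The High-Dimensional Setting}
All limits are taken as $d\to\infty$. The law $\mu$ on $\R^d$ and the sample sizes depend on $d$. Let $X\sim\mu$ have covariance matrix $\Sigma$.

\begin{assumption}\label{as:mom}
For some fixed $q>2$ and $L<\infty$, we have $\tr\Sigma=d$ and
\[
\|\theta^T(X-\E X)\|_q\le L\quad\text{for all }\theta\in S^{d-1}.
\]
\end{assumption}

\begin{assumption}\label{as:dim}
$d(\log n)^{3/2}\,n^{1/q-1/2}\to0$, with $n\ge3$.
\end{assumption}

The condition $\tr\Sigma=d$ only fixes the unit of length. Assumption \ref{as:mom} holds for independent standardized coordinates with bounded $q$-th moments, and for isotropic log-concave laws with any $q$. It also allows atoms, dependent coordinates, and scale mixtures for which $\|X\|$ does not concentrate. By translation invariance we take $\E X=0$ in the proofs. Then
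\begin{equation}\label{eq:basic}
\|\Sigma\|_{op}\le L^2,\qquad d\le\tr\Sigma^2\le L^2d,\qquad (\E\|X\|^q)^{1/q}\le L\sqrt d .
\end{equation}

Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be independent with law $\mu$, where $n\le m$. Denote the two empirical measures by $\mu_n,\nu_m$ and their means by $\bar X,\bar Y$. Put
\[
N=\frac{nm}{n+m},\qquad \GG_{n,m}=\sqrt N(\mu_n-\nu_m),\qquad U=\sqrt N(\bar X-\bar Y).
\]
The one-sample problem is included as $m=\infty$, with $\nu_\infty=\mu$, $\bar Y=\E X$ and $N=n$. We write $\GG_n=\GG_{n,\infty}$.

Let $G$ be the centered Gaussian process on $L^2(\mu)$ with covariance $\Cov_\mu(h,h')$. Its values on the coordinate functions form a vector $Z\sim N(0,\Sigma)$.

\subsection{Gaussian Processes}
We use three standard facts \cite{Vi,Le,VW}. Processes are taken in their continuous versions.
\begin{enumerate}
\item[(G1)] (Sudakov--Fernique.) If two centered Gaussian processes satisfy $\E(\xi_a-\xi_b)^2\le\E(\xi'_a-\xi'_b)^2$ for all $a,b$, then $\E\sup_a(\xi_a+v_a)\le\E\sup_a(\xi'_a+v_a)$ for deterministic bounded $(v_a)$.
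\item[(G2)] $\Var(\sup_a\xi_a)\le\sup_a\Var\xi_a$. So, for a fixed number of suprema with bounded variances, the expected maximum exceeds the largest expectation by $O(1)$.
\item[(G3)] (Dudley.) Suppose the metric entropy of $\xi$ at scale $s$, in its canonical metric, is at most $C/s+d\log(1+C/s)$. Then for $0<s\le1$,
\[
\E\sup\{|\xi_a-\xi_b|:\|\xi_a-\xi_b\|_2\le s\}\le C\sqrt s+Cs\sqrt{d\log(2/s)}.
\]
\end{enumerate}
Let $w(u)=1+|u|^{\min(q/2,2)}$ and $\|f\|_w=\sup_u|f(u)|/w(u)$. The space $(\cL,\|\cdot\|_w)$ is compact. By \cite[Lemma 2.4]{Bo} and Assumption \ref{as:mom}, respectively,
\begin{equation}\label{eq:ent}
\log\mathcal N(s,\cL,\|\cdot\|_w)\le C/s,\qquad \|f_\theta-g_{\theta'}\|_2\le C\|f-g\|_w+L\|\theta-\theta'\| ,
\end{equation}
where $\mathcal N$ is the covering number. Thus (G3) applies to $G$ on $\cF$.

\section{Central Limit Theorem for the Max-Sliced 1-Wasserstein Distance}
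\subsection{Limit Distribution for $MSW_1$}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mom} and \ref{as:dim} hold and let $n\le m\le\infty$. Then, as $d\to\infty$,
\[
\E\Big|\sqrt N\,MSW_1(\mu_n,\nu_m)-\sqrt N\,\|\bar X-\bar Y\|\Big|\to0
\]
and
\[
\frac{\sqrt N\,MSW_1(\mu_n,\nu_m)-\sqrt d}{\sqrt{\tr\Sigma^2/(2d)}}\xrightarrow{d}N(0,1).
\]
\end{theorem}

The corresponding statement for the fixed-dimension limit variable $\|G\|_\cF$ of \cite{XH,GKRS} involves no sample size.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{as:mom}, $\E\big|\|G\|_{\cF}-\|Z\|\big|\to0$ as $d\to\infty$.
\end{theorem}

\begin{remark}
The sequence of laws is arbitrary, so the convergence is uniform over all laws with given $q$ and $L$. For isotropic log-concave laws $q$ can be taken arbitrarily large, and Theorem \ref{thm:main} covers $d\le n^{1/2-\epsilon}$ for every $\epsilon>0$.

The condition $q>2$ cannot be dropped, however fast $n$ grows. In every dimension there are isotropic laws with $\int_0^\infty\sqrt{P(\|X\|>t)}\,dt=\infty$. For these, $\sqrt n\,SW_1(\mu_n,\mu)$ is not stochastically bounded in $n$ \cite[Theorem 1]{XH}, and $MSW_1\ge SW_1$.
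\end{remark}

\subsection{Comparison Inequalities}
For a single $f\in\cL$, (G1) gives $\E\sup_\theta G(f_\theta)\le\E\|Z\|$. The first proposition lets $f$ vary, at the price of a process indexed by functions of one variable. Let $Q_\theta$ be the quantile function of $\theta^TX$. Let $B$ be the centered Gaussian process on $L^2(0,1)$ with covariance $\int gg'-\int g\int g'$, independent of $Z$.

\begin{proposition}\label{prop:contr}
Under Assumption \ref{as:mom}, for every $T\subset\cL\times S^{d-1}$ and every bounded function $v$ on $T$,
\[
\E\sup_{(f,\theta)\in T}\big[G(f_\theta)+v(f,\theta)\big]\le\E\sup_{(f,\theta)\in T}\big[\theta^TZ+B(f\circ Q_\theta)+v(f,\theta)\big].
\]
\end{proposition}

We will see that the term $B(f\circ Q_\theta)$ costs $O(1)$, and that this cost is small for $f$ close to $\pm\iota$. The remaining functions are excluded by the second proposition. It applies even when $|f'|=1$ almost everywhere, as for $f(u)=|u|$.

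\begin{proposition}\label{prop:strict}
Under Assumption \ref{as:mom}, every fixed $f\in\cL\setminus\{\iota,-\iota\}$ satisfies
\[
\limsup_{d\to\infty}\ d^{-1/2}\,\E\sup_{\theta\in S^{d-1}}G(f_\theta)<1.
\]
\end{proposition}

The third proposition passes to finite samples. Its main error appears as an independent Gaussian noise inside the maximum. This matters because adding $\tau$ times an independent standard Gaussian vector to $Z$ raises the root mean square norm by only $O(\tau^2\sqrt d)$.

\begin{proposition}\label{prop:wf}
Let $\mu$ be any probability measure, $n\ge3$ and $D\ge\log n$. Let $(h_a)$ be at most $e^D$ measurable functions bounded by $R$. Suppose that a centered Gaussian vector $(\Gamma_a)$, independent of $G$, and a number $K\ge0$ satisfy
\[
\|h_a-h_b\|_4^2\le\E(\Gamma_a-\Gamma_b)^2+K\quad\text{for all }a,b.
\]
Then, with an absolute constant $C$, for all real numbers $(v_a)$,
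\begin{align*}
\E\max_a[\GG_nh_a+v_a]\le{}&\E\max_a\big[G(h_a)+C(D/n)^{1/4}\Gamma_a+v_a\big]\\
&+C\Big(\frac{KD^{3/2}}{\sqrt n}+\frac{R^2D^2\log n}{n}\Big)^{1/2}.
\end{align*}
\end{proposition}

\section{Central Limit Theorem for the Sliced 1-Wasserstein Distance}
Define
\[
c_0=\sqrt{\frac2\pi}\int_\R\sqrt{\Phi(t)(1-\Phi(t))}\,dt,\qquad
c_1=\sqrt{\frac2\pi}\int_\R\frac{\varphi(t)^2}{\sqrt{\Phi(t)(1-\Phi(t))}}\,dt .
\]

\begin{theorem}\label{thm:sw}
Suppose that $\tr\Sigma=d$ and that $\Var_\mu h\le L^2\int\|\nabla h\|^2d\mu$ for all locally Lipschitz $h$, with $L$ fixed. Let $d\to\infty$ with $d\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and let $n\le m\le\infty$. Then
\[
\sqrt N\,SW_1(\mu_n,\nu_m)=c_0+c_1\Big(\frac{\sqrt N\|\bar X-\bar Y\|}{\sqrt d}-1\Big)+o_P(d^{-1/2}).
\]
Consequently
\[
\frac{\sqrt d\,\big(\sqrt N\,SW_1(\mu_n,\nu_m)-c_0\big)}{c_1\sqrt{\tr\Sigma^2/(2d)}}\xrightarrow{d}N(0,1),
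\]
and this statistic differs by $o_P(1)$ from the standardized statistic of Theorem \ref{thm:main}.
\end{theorem}

\begin{remark}
Assumption \ref{as:mom} alone is not enough for $SW_1$. Take $\mu=\frac12\delta_0+\frac12N(0,2I_d)$. All projections have the same distribution function $F$, and
\[
\sqrt n\,\E SW_1(\mu_n,\mu)\to\sqrt{\frac2\pi}\int_\R\sqrt{F(1-F)}=2\sqrt{\frac2\pi}\int_0^\infty\sqrt{(1-\Phi)\frac{1+\Phi}2}>c_0 .
\]
This law is covered by Theorem \ref{thm:main}.
\end{remark}

\section{Application}
\subsection{Two-Sample Testing}
Now let the $Y_j$ have law $\nu$, with $n\le m<\infty$, and consider $H_0:\mu=\nu$. Let $\hat\Sigma_X,\hat\Sigma_Y$ be the sample covariance matrices and $\hat\Sigma=\frac Nn\hat\Sigma_X+\frac Nm\hat\Sigma_Y$. For $\alpha\in(0,1)$, reject $H_0$ when
\begin{equation}\label{eq:test}
N\,MSW_1(\mu_n,\nu_m)^2>\tr\hat\Sigma+\Phi^{-1}(1-\alpha)\sqrt{2\tr\hat\Sigma^2}.
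\end{equation}
This rule does not depend on the unit of length. By the \emph{mean test} we mean the same rule with $\|\bar X-\bar Y\|$ in place of $MSW_1$. It is a plug-in form of the tests in \cite{BS,CQ}.

\begin{corollary}\label{cor:test}
Let $\mu$ and $\nu$ satisfy Assumption \ref{as:mom}, and let Assumption \ref{as:dim} hold.

(1) Under $H_0$, both tests reject with probability tending to $\alpha$.

(2) The test \eqref{eq:test} rejects whenever the mean test rejects.

(3) The power of \eqref{eq:test} tends to one if $N\|\E X_1-\E Y_1\|^2/\sqrt d\to\infty$. It also tends to one if $MSW_1(\mu,\nu)\ge3\sqrt{d/N}$.
\end{corollary}

Thus, in this regime, maximizing over all directions and all Lipschitz functions loses no power relative to the mean test, and it also detects alternatives with equal means.

\section{Concluding Remarks}
Under a moment condition on projections and a growth condition on $d$, the null distribution of $MSW_1$ is asymptotically that of the distance between the means. Under a Poincar\'e inequality, the same variable determines the fluctuations of $SW_1$.

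We do not claim that Assumption \ref{as:dim} is optimal. It is used only to pass from the Gaussian process to the sample, and our proof does not reach $d\ge\sqrt n$. The proof of Theorem \ref{thm:limit} uses compactness and gives no rate. It would also be natural to ask whether the bound on $\|\Sigma\|_{op}$ can be relaxed to $\|\Sigma\|_{op}^2=o(\tr\Sigma^2)$, which is enough for the asymptotic normality of $\|Z\|$.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop:contr}}
\begin{proof}
Fix $(f,\theta)$ and $(g,\theta')$, and put $\xi=\theta^TX$, $\xi'=\theta'^TX$. Hoeffding's covariance identity (see \cite{Cu}) reads
\[
\Cov(f(\xi),g(\xi'))=\iint f'(s)g'(t)\big[P(\xi\le s,\xi'\le t)-P(\xi\le s)P(\xi'\le t)\big]\,ds\,dt .
\]
On the probability space $(0,1)$, the pair $(Q_\theta,Q_{\theta'})$ has the same marginals as $(\xi,\xi')$. Its joint distribution function exceeds that of $(\xi,\xi')$ by
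\[
\Delta(s,t)=\min\{P(\xi\le s),P(\xi'\le t)\}-P(\xi\le s,\xi'\le t)\ge0 .
\]
Apply the identity to both pairs and use $f'g'\le1$:
\begin{align*}
\Var(f(\xi)-g(\xi'))-\Var(f\circ Q_\theta-g\circ Q_{\theta'})&=2\iint f'(s)g'(t)\Delta(s,t)\,ds\,dt\\
&\le2\iint\Delta=\Var(\xi-\xi')-\Var(Q_\theta-Q_{\theta'}).
\end{align*}
So the increments of $G(f_\theta)$ have no larger variance than those of $\theta^TZ+B(f\circ Q_\theta)$, and (G1) applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:strict}}
\begin{proof}
We replace $f$ by its chord on an interval of small length $\delta$. This lowers the contraction bound by a multiple of $\delta\sqrt d$, while the replacement error is of smaller order in $\delta$.

Since $f$ is not an isometry, there are $u_0<u_1$ and $\kappa\in(0,1]$ with $|f(u_1)-f(u_0)|=(1-\kappa)(u_1-u_0)$. Let $\delta=(u_1-u_0)/k$ for a large integer $k$. The $k$ consecutive increments of $f$ of step $\delta$ have average $(f(u_1)-f(u_0))/k$. By the intermediate value theorem there is an interval $J=[a,a+\delta]\subset[u_0,u_1]$ with $|f(a+\delta)-f(a)|=(1-\kappa)\delta$.

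Let $\tilde f$ equal $f$ outside $J$ and interpolate it linearly on $J$. Put $\rho=f-\tilde f$ and $\psi(u)=\int_{-\infty}^uI_J$. Then $|\rho|\le\delta I_J$, $0\le\psi\le\delta$, and
\begin{equation}\label{eq:chord}
|\tilde f(u)-\tilde f(u')|\le|(u-\kappa\psi(u))-(u'-\kappa\psi(u'))| .
\end{equation}
In this proof, constants may depend on $f$ but not on $\delta$. Limits in $d$ are taken with $\delta$ fixed and small.

Put $\zeta=Z/\sqrt d$. Then $\E\|\zeta\|^2=1$, $\|\zeta\|\to1$ in probability, and
\begin{equation}\label{eq:quad}
\theta^TZ=\tfrac12\sqrt d\,(1+\|\zeta\|^2-\|\theta-\zeta\|^2),\qquad\theta\in S^{d-1}.
\end{equation}
For fixed $x$, the variable $\zeta^Tx$ is centered normal with variance $s(x)^2=x^T\Sigma x/d\le L^2\|x\|^2/d$. By \eqref{eq:basic}, $\E s(X)^2\ge1$ and $\|s(X)\|_q\le L^2$. Choose $C$ with $\E[s(X)^2I_{s(X)^2>C}]\le1/4$. Then
\begin{equation}\label{eq:bulk}
\mu(1/2\le s^2\le C)\ge1/(4C).
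\end{equation}
Let $A=\{x:s(x)^2\ge1/2\}$. With an independent standard normal variable $\xi$, the process $W(h)=G(h)+\xi\mu(h)$ has covariance $\mu(hh')$ and satisfies $W(\iota_v)=v^TZ$. Define
\[
H(v)=W(I_A\psi_v),\qquad v\in\R^d .
\]

\textbf{Step 1:} We show that for some $c_2>0$,
\begin{equation}\label{eq:gain}
P\big(H(\zeta)\ge c_2\delta\sqrt d/2\big)\ge c_2^2/8 .
\end{equation}
Projecting $I_A\psi_v$ onto the linear functions in $L^2(\mu)$ gives
\[
H(v)=\int_A(Z^T\Sigma^+x)\,\psi(v^Tx)\,d\mu(x)+H^\perp(v).
\]
Here $\Sigma^+$ is the pseudo-inverse, and $H^\perp$ is centered and independent of $Z$. For $x$ in the range of $\Sigma$, the Gaussian variables $Z^T\Sigma^+x$ and $\zeta^Tx$ have covariance $\|x\|^2/\sqrt d$. Gaussian integration by parts yields
\[
\E H(\zeta)=\frac1{\sqrt d}\int_A\|x\|^2P(\zeta^Tx\in J)\,d\mu(x)\ge c_2\delta\sqrt d .
\]
For the inequality, restrict to the set in \eqref{eq:bulk}, where $\|x\|^2\ge d/(2L^2)$ and $P(\zeta^Tx\in J)\ge c\delta$.

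Since $\|I_A\psi_v\|_2\le\delta$, the first term of $H(v)$ is at most $\delta(Z^T\Sigma^+Z)^{1/2}$ in absolute value, and $\Var H^\perp(v)\le\delta^2$. Hence $\E H(\zeta)^2\le\delta^2(d+1)$. The Paley--Zygmund inequality gives \eqref{eq:gain}.

\textbf{Step 2:} We discard the directions that put too much mass on $J$. Let $r=\delta^{1/3}$, $b=\delta^{2/9}$ and $\chi(u)=(2-|u-a|/(2b))_+$. For $x\in A$, the density of $\zeta^Tx$ is at most one. So $\mu(I_A\chi_\zeta)$ has expectation at most $Cb$. It is an $L/b$-Lipschitz function of $\zeta$, and its variance is therefore at most $L^4/(b^2d)$. Thus the event
\[
\mathcal E=\big\{\mu(x\in A:|\zeta^Tx-a|\le2b)\le Cb\big\}
\]
has probability tending to one.

If $\|\theta-\zeta\|\le r$, Chebyshev's inequality gives $\mu(x:|(\theta-\zeta)^Tx|>b)\le L^2r^2/b^2=L^2b$. For $x\in A$ outside these two exceptional sets, $\theta^Tx$ and $\zeta^Tx$ lie strictly on the same side of $J$, because $b>\delta$. Hence there is $C_0$ such that, on $\mathcal E$ and for all $\|\theta-\zeta\|\le r$,
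\begin{equation}\label{eq:local}
\mu(x\in A:\theta^Tx\in J)\le C_0b,\qquad\|I_A(\psi_\theta-\psi_\zeta)\|_2\le\sqrt{C_0}\,\delta^{10/9}.
\end{equation}
Let $\Theta$ be the deterministic set of $\theta\in S^{d-1}$ satisfying the first inequality in \eqref{eq:local}. On $\mathcal E$, every unit vector outside $\Theta$ has distance more than $r$ from $\zeta$. By (G1) and \eqref{eq:quad},
\begin{equation}\label{eq:bad}
\E\sup_{\theta\notin\Theta}G(f_\theta)\le\E\sup_{\theta\notin\Theta}\theta^TZ\le\sqrt d\,\big(1-r^2P(\mathcal E)/2\big).
\end{equation}

\textbf{Step 3:} We treat $\theta\in\Theta$. Write $f_\theta=h^\theta+I_A\rho_\theta$, where $h^\theta=I_A\tilde f_\theta+I_{A^c}f_\theta$. On $\Theta$ we have $\|I_A\rho_\theta\|_2\le\sqrt{C_0}\delta^{10/9}$, and $\theta\mapsto I_A\rho_\theta$ is $2L$-Lipschitz into $L^2(\mu)$. By (G3), for large $d$,
\begin{equation}\label{eq:rem}
\E\sup_{\theta\in\Theta}G(I_A\rho_\theta)\le C\delta^{10/9}\ell\sqrt d,\qquad\text{where }\ell=\sqrt{\log(1/\delta)} .
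\end{equation}
By \eqref{eq:chord} and (G1),
\[
\E\sup_{\theta\in S^{d-1}}G(h^\theta)\le\E V,\qquad V=\sup_{\theta\in S^{d-1}}[\theta^TZ-\kappa H(\theta)] .
\]
Apply (G3) and (G2) to $H$ on the ball of radius $2$. Its canonical diameter is at most $\delta$. So, with probability tending to one, its oscillation is at most $C\delta\ell\sqrt d$, and its increments over canonical distances at most $\sqrt{C_0}\delta^{10/9}$ are at most $C\delta^{10/9}\ell\sqrt d$.

Intersect this event with $\mathcal E$, with the event in \eqref{eq:gain}, and with $\{\|\zeta\|^2\le1+\delta^2\}$. For large $d$ the intersection has probability at least $c_2^2/16$. On it, \eqref{eq:quad} and \eqref{eq:local} give
\[
\frac{\theta^TZ-\kappa H(\theta)}{\sqrt d}\le
\begin{cases}
1+\delta^2-\kappa c_2\delta/2+C\delta^{10/9}\ell,&\|\theta-\zeta\|\le r,\\
1+\delta^2-\delta^{2/3}/2+C\delta\ell,&\|\theta-\zeta\|>r.
\end{cases}
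\]
For small $\delta$, both bounds are at most $1-\kappa c_2\delta/4$. The variance of $V$ is bounded by (G2), so $\E V\le(1-\kappa c_2\delta/4)\sqrt d+O(1)$. With \eqref{eq:rem} and $\delta$ small enough, this gives
\[
\E\sup_{\theta\in\Theta}G(f_\theta)\le(1-\kappa c_2\delta/8)\sqrt d+O(1).
\]
Combining this with \eqref{eq:bad} by (G2) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
Let $\mathcal M$ be the set of nondecreasing functions $Q$ on $(0,1)$ with $\|Q\|_q\le2L$. Put
\[
\Omega(s)=\sup\{|B(Q)-B(Q')|:Q,Q'\in\mathcal M,\ \|Q-Q'\|_2\le s\}.
\]
The law of $\Omega(s)$ does not depend on $d$.

\begin{lemma}\label{lem:mono}
$\E\Omega(\infty)<\infty$, and $\E\Omega(s)\to0$ as $s\to0$.
\end{lemma}

\begin{proof}
Write $B(Q)=\sum_{j\ge0}\sum_{k<2^j}g_{jk}\langle Q,e_{jk}\rangle$. Here the $g_{jk}$ are independent standard normal variables, and the $e_{jk}$ are the Haar functions, taken positive on the right halves of their supports. For $Q\in\mathcal M$, the coefficient $\langle Q,e_{jk}\rangle\ge0$ is $2^{-j/2-1}$ times the difference between the averages of $Q$ over the two halves. By monotonicity, the sum of these differences over $k$ is at most the last average minus the first. By H\"older's inequality, each average is at most $2^{(j+1)/q}\,2L$ in absolute value. Hence $\sum_k|\langle Q,e_{jk}\rangle|\le C2^{-j(1/2-1/q)}$.

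Use the Cauchy--Schwarz inequality for $j<j_0$ and $\E\max_k|g_{jk}|\le C\sqrt{j+1}$ for $j\ge j_0$. This gives
\[
\E\Omega(s)\le2^{j_0/2}s+C\sum_{j\ge j_0}\sqrt{j+1}\,2^{-j(1/2-1/q)}
\]
for every $j_0$. Both claims follow, since $q>2$ and $\Omega(\infty)=\Omega(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We prove a stronger statement, which is needed for Theorem \ref{thm:main}. Let $Z'\sim N(0,I_d)$ be independent of everything else, and let $\tau\ge0$ satisfy $\tau^2\sqrt d\to0$. Then
\begin{equation}\label{eq:strong}
\E\sup_{f\in\cL,\,\theta\in S^{d-1}}\big[G(f_\theta)+\tau\theta^TZ'\big]\le\sqrt d+o(1).
\end{equation}
The theorem follows with $\tau=0$, because $\|G\|_\cF\ge\|Z\|$ and $\E\|Z\|\ge\sqrt{d-L^2}$ by (G2).

Fix $\eta>0$. Let $M^+$ and $M^-$ be the supremum in \eqref{eq:strong} restricted to $\|f-\iota\|_w\le\eta$ and to $\|f+\iota\|_w\le\eta$, respectively. Let $M'$ be the supremum over the compact set $\mathcal K$ of functions at distance at least $\eta$ from both $\iota$ and $-\iota$.

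\textbf{Step 1:} We bound $M^\pm$. If $\|f-\iota\|_w\le\eta$, then $(\iota-f)\circ Q_\theta$ belongs to $\mathcal M$ and has $L^2$ norm at most $C\eta$. Put $\tilde Z=Z+\tau Z'$. Proposition \ref{prop:contr}, applied conditionally on $Z'$, gives
\[
\E M^+\le\E\sup_\theta[\theta^T\tilde Z+B(Q_\theta)]+\E\Omega(C\eta).
\]
Let $\theta_0=\tilde Z/\|\tilde Z\|$, so that $\theta^T\tilde Z=\|\tilde Z\|(1-\|\theta-\theta_0\|^2/2)$. The quantile coupling is optimal for $W_2$, and so $\|Q_\theta-Q_{\theta_0}\|_2\le L\|\theta-\theta_0\|$. For every $r>0$ we obtain
\[
\sup_\theta[\theta^T\tilde Z+B(Q_\theta)]\le\|\tilde Z\|+B(Q_{\theta_0})+\Omega(Lr)+\big(\Omega(\infty)-r^2\|\tilde Z\|/2\big)_+ .
\]
Here $\E\|\tilde Z\|\le\sqrt{d(1+\tau^2)}=\sqrt d+o(1)$, and $\E B(Q_{\theta_0})=0$ by independence. The last term tends to zero in expectation by Lemma \ref{lem:mono}, since $\|\tilde Z\|\to\infty$ in probability. Letting $d\to\infty$ and then $r\to0$,
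\[
\limsup\,(\E M^+-\sqrt d)\le\E\Omega(C\eta).
\]
The substitution $(f(u),\theta,Z')\mapsto(f(-u),-\theta,-Z')$ shows that $M^-$ has the same law as $M^+$.

\textbf{Step 2:} We bound $M'$. By Proposition \ref{prop:strict}, \eqref{eq:ent} and (G3), each $f\in\mathcal K$ has a neighborhood $O_f$ in $\cL$, independent of $d$, such that
\[
\limsup d^{-1/2}\,\E\sup_{g\in O_f,\,\theta}G(g_\theta)<1 .
\]
Finitely many of these neighborhoods cover $\mathcal K$. Using (G2) and $\tau\E\|Z'\|=o(\sqrt d)$, we get $\E M'\le(1-c_\eta)\sqrt d$ for large $d$, with $c_\eta>0$.

\textbf{Step 3:} Let $M_0=\|Z\|-\tau|Z^TZ'|/\|Z\|$. Then $M^\pm\ge M_0$ and $\E M_0=\sqrt d+o(1)$. Moreover,
\[
\max(M^+,M^-,M')\le M_0+(M^+-M_0)+(M^--M_0)+(M'-M_0)_+ .
\]
The variable $M'-M_0$ has bounded variance and mean $-a_d$, where $a_d\to\infty$. Since $x_+\le(x+a_d)^2/(4a_d)$, we have $\E(M'-M_0)_+\to0$. So the left side of \eqref{eq:strong} is at most $\sqrt d+2\E\Omega(C\eta)+o(1)$. Let $\eta\to0$.
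\end{proof}

\subsection{Proof of Proposition \ref{prop:wf}}
We combine Chatterjee's soft-maximum proof of (G1) \cite{Ch} with a martingale embedding. Such embeddings were used for high-dimensional central limit theorems in \cite{EMZ}.

\begin{proof}
Replace the $h_a$ by their conditional expectations on finer and finer finite partitions. This preserves the hypotheses, and both sides of the conclusion converge. So we may assume that $\mu$ has finite support.

Let $\pi_t$ be the neutral Wright--Fisher diffusion started at $\mu$ \cite[Chapter 10]{EK}. It is a continuous martingale with values in the probability vectors, and $d\langle\pi(h),\pi(h')\rangle_t=\Cov_{\pi_t}(h,h')\,dt$. By It\^o's formula,
\[
\E[\pi_t(x)\pi_t(y)]=e^{-t}\mu(x)\mu(y)\qquad(x\ne y).
\]
Hence $\pi_\infty$ is a point mass at a point with law $\mu$. Since $\Var_\pi h=\frac12\sum_{x\ne y}(h(x)-h(y))^2\pi(x)\pi(y)$, the same identity and Jensen's inequality give
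\begin{equation}\label{eq:wfmom}
\E\Var_{\pi_t}h=e^{-t}\Var_\mu h,\qquad\E(\Var_{\pi_t}h)^2\le4e^{-t}\|h\|_4^4 .
\end{equation}
Take independent copies $\pi^1,\dots,\pi^n$ and put $M_t(a)=n^{-1/2}\sum_i(\pi^i_t-\mu)(h_a)$. Then $M_\infty$ has the law of $(\GG_nh_a)_a$. The quadratic variation of $M(a)-M(b)$ has rate
\[
V_t(a,b)=\frac1n\sum_{i=1}^n\Var_{\pi_t^i}(h_a-h_b).
\]
For $\lambda=C\sqrt{D/n}$, with $C$ a large absolute constant, define
\[
\bar V_t(a,b)=e^{-t}\Var_\mu(h_a-h_b)+\tfrac12\lambda e^{-t/2}\,\E(\Gamma_a-\Gamma_b)^2 .
\]
The summands in $V_t$ lie in $[0,4R^2]$. Fix $t$. Bernstein's inequality, \eqref{eq:wfmom} and a union bound over at most $e^{2D}$ pairs show that
\[
\max_{a,b}(V_t-\bar V_t)_+\le Ce^{-t/2}K\sqrt{D/n}+CR^2D/n
\]
outside an event of probability $e^{-D}\le1/n$. Since $V_t\le4R^2$, the same bound holds in expectation. We use it for $t\le\log n$. For larger $t$ we use
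\[
\E\max_{a,b}V_t\le8R^2\,\E\sum_{x\ne y}\pi_t(x)\pi_t(y)\le8R^2e^{-t}.
\]
Together these give
\[
\mathcal I:=\int_0^\infty\E\max_{a,b}(V_t-\bar V_t)_+\,dt\le CK\sqrt{D/n}+CR^2D(\log n)/n .
\]

Let $H_t(a)=e^{-t/2}G(h_a)+\sqrt\lambda\,e^{-t/4}\Gamma_a$, independent of $M$. Then $\frac{d}{dt}\E(H_t(a)-H_t(b))^2=-\bar V_t(a,b)$. For $\beta>0$, let $F(y)=\beta^{-1}\log\sum_ae^{\beta y_a}$ and $p_a=\partial_aF$. The $p_a$ form a probability vector, and every symmetric matrix $(S_{ab})$ satisfies
\[
\frac12\sum_{a,b}S_{ab}\,\partial_{ab}F=\frac\beta4\sum_{a,b}p_ap_b\,(S_{aa}+S_{bb}-2S_{ab}).
\]
It\^o's formula for $M$ and Gaussian integration by parts for $H$ therefore yield
\[
\E F(v+M_\infty)-\E F(v+H_0)=\frac\beta4\int_0^\infty\E\sum_{a,b}p_ap_b\,(V_t-\bar V_t)(a,b)\,dt\le\frac{\beta\mathcal I}4 ,
\]
where $p$ is evaluated at $v+M_t+H_t$. Finally, $\max_ay_a\le F(y)\le\max_ay_a+D/\beta$. Optimizing $\beta$ gives the total error $\sqrt{D\mathcal I}$, as claimed.
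\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We need a coupling lemma and a truncation lemma.

\begin{lemma}\label{lem:couple}
Let $V:\R^d\to\R^k$ satisfy $\E\|V(X)\|^q\le b^q$, and let $3\le n\le m\le\infty$. The $W_2$ distance between the laws of $\GG_{n,m}V$ and $G(V)$ is at most $C\sqrt k\,b\,n^{1/q-1/2}\log n$.
\end{lemma}

\begin{proof}
First let $m=\infty$. Replacing $V$ by $VI_{\|V\|\le bn^{1/q}}$ changes each of the two vectors by at most $bn^{1/q-1/2}$ in $L^2$. Zhai \cite[Theorem 1.1]{Zh} proved that a normalized sum of $n$ i.i.d.\ centered vectors in $\R^k$ of norm at most $\beta$ is within $5\sqrt k\,\beta(1+\log n)/\sqrt n$, in $W_2$, of the Gaussian law with the same covariance. Apply this with $\beta=2bn^{1/q}$. For finite $m$, couple the two samples independently and use
\begin{equation}\label{eq:two}
\GG_{n,m}=\sqrt{N/n}\,\GG_n-\sqrt{N/m}\,\sqrt m(\nu_m-\mu),\qquad N/n+N/m=1. \qedhere
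\end{equation}
\end{proof}

\begin{lemma}\label{lem:tail}
Under Assumption \ref{as:mom}, for $n\ge3$ and $R=n^{1/q}$,
\[
\E\sup_{\theta\in S^{d-1}}\sum_{i=1}^n(|\theta^TX_i|-R)_+\le CRd\log n .
\]
\end{lemma}

\begin{proof}
We use Catoni's variational method, as presented in \cite{Zv}. Let $M=R\sqrt d$. By \eqref{eq:basic}, the points with $\|X_i\|>M$ contribute at most $n(L\sqrt d)^qM^{1-q}=L^qM$ in expectation. The other points contribute at most $2\int_R^M\sup_\theta k_t(\theta)\,dt$, where
\[
k_t(v)=\#\{i:v^TX_i>t,\ \|X_i\|\le M\}.
\]
The variable $k_t(v)$ is binomial, so $\Psi(v)=k_t(v)-2\E k_t(v)$ satisfies $\E e^{\Psi(v)}\le1$. Let $\gamma_v=N(v,\beta^{-1}I_d)$. For a unit vector $\theta$, the relative entropy of $\gamma_\theta$ with respect to $\gamma_0$ is $\beta/2$. The Donsker--Varadhan inequality and Jensen's inequality give
\[
\E\sup_\theta\int\Psi\,d\gamma_\theta\le\frac\beta2+\E\log\int e^\Psi d\gamma_0\le\frac\beta2 .
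\]
By symmetry of the Gaussian perturbation, $\int k_t\,d\gamma_\theta\ge k_t(\theta)/2$. Also,
\[
\int\E k_t(v)\,d\gamma_\theta(v)\le n(2L/t)^q+n\exp(-\beta t^2/(8M^2)).
\]
With $\beta=8M^2t^{-2}\log n$, we obtain $\E\sup_\theta k_t(\theta)\le8M^2t^{-2}\log n+4n(2L/t)^q+4$. Integrating over $[R,M]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $R=n^{1/q}$ and $D=2d\log(3n)$. Assumption \ref{as:dim} says that
\begin{equation}\label{eq:small}
RD\sqrt{(\log n)/n}\to0 .
\end{equation}
The measure $\nu_m$ is an average of empirical measures of size $n$. So $\E\|\GG_{n,m}\|_{\mathcal H}\le2\E\|\GG_n\|_{\mathcal H}$ for every class $\mathcal H$, and it is enough to bound approximation errors for $\GG_n$.

\textbf{Step 1:} We reduce to a finite bounded class. Put $f^R(u)=f(\max(-R,\min(u,R)))$. Then $f^R\in\cL$ and $|f-f^R|(u)\le(|u|-R)_+$. By Lemma \ref{lem:tail} and \eqref{eq:small},
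\[
\E\sup_{f,\theta}|\GG_n(f_\theta-f^R_\theta)|\le CRd(\log n)/\sqrt n\to0 .
\]
Let $\Theta$ be a $1/n$-net of $S^{d-1}$ with at most $(3n)^d$ points. Moving $\theta$ to $\Theta$ changes $f^R_\theta(x)$ by at most $\|x\|/n$. This costs at most $2\sqrt{d/n}$ in expected supremum.

Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon/\sqrt D$. By \eqref{eq:ent}, $\cL$ contains an $\eta$-net $\cL_0$ with $\log|\cL_0|\le C\sqrt D/\epsilon$. Consider
\[
\mathcal H=\{f^R_\theta-g^R_\theta:f,g\in\cL,\ \|f-g\|_w\le\eta,\ \theta\in\Theta\}.
\]
Its members are bounded by $2R$ and have $L^2$ norm less than $\eta'=C\eta$. A $\|\cdot\|_w$-ball of radius $s$ about $g$ lies in the bracket $[g-sw,g+sw]$. Hence the $L^2(\mu)$-bracketing numbers satisfy $\log\mathcal N_{[\,]}(s,\mathcal H)\le D+C/s$. The maximal inequality \cite[Lemma 3.4.2]{VW} states that
\[
\E\|\GG_n\|_{\mathcal H}\le C\Big(\mathcal J+\frac{R\mathcal J^2}{\eta'^2\sqrt n}\Big),\qquad\mathcal J=\int_0^{\eta'}\sqrt{1+\log\mathcal N_{[\,]}(s,\mathcal H)}\,ds .
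\]
Here $\mathcal J\le C(\eta\sqrt D+\sqrt\eta)$, so the bound is $C\epsilon+o(1)$ by \eqref{eq:small}. For $a=(f,\theta)\in\cL_0\times\Theta$, put $h_a=f^R_\theta$. For large $d$ there are at most $e^D$ such functions, and
\begin{equation}\label{eq:finite}
\E\|\GG_{n,m}\|_\cF\le\E\max_a\GG_{n,m}h_a+C\epsilon+o(1).
\end{equation}

\textbf{Step 2:} We apply Proposition \ref{prop:wf}. Let $\Gamma_{(f,\theta)}=2L(\theta^TZ'+\xi_f)$, where the $\xi_f$ are further independent standard normal variables. Let $a=(f,\theta)$ and $b=(g,\theta')$. If $q\ge4$, then
\[
\|h_a-h_b\|_4^2\le(L\|\theta-\theta'\|+2LI_{f\ne g})^2\le\E(\Gamma_a-\Gamma_b)^2 .
\]
If $q<4$, then $\|h_a-h_b\|_4^4\le CR^{4-q}=CR^4/n$. In both cases the hypothesis holds with $K=CR^2/\sqrt n$. The additive error in the proposition then tends to zero by \eqref{eq:small}.

For finite $m$, apply the proposition to the two terms of \eqref{eq:two} in turn, conditioning on the other term and absorbing it into $v$. For the second term use the functions $-h_a$ and the parameter $2d\log(3m)$ in place of $D$. Since $m\ge n$, its errors obey the same bounds. The two independent Gaussian terms combine, and we get
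\[
\E\max_a\GG_{n,m}h_a\le\E\max_{(f,\theta)}\big[G(f^R_\theta)+\tau\theta^TZ'+\tau\xi_f\big]+o(1),\qquad\tau^2\le C\sqrt{D/n}.
\]
Now $\tau^2\sqrt d\le CD/\sqrt n\to0$, and $\tau\E\max_f\xi_f\le C(D/(\epsilon\sqrt n))^{1/2}\to0$. By \eqref{eq:strong}, the right side is at most $\sqrt d+o(1)$. Letting $\epsilon\to0$ in \eqref{eq:finite} gives
\begin{equation}\label{eq:upper}
\sqrt N\,\E MSW_1(\mu_n,\nu_m)\le\sqrt d+o(1).
\end{equation}

\textbf{Step 3:} Lemma \ref{lem:couple} with $V(x)=x$ gives a coupling with $\E\|U-Z\|^2\to0$. Hence $\E\|U\|\ge\sqrt d-o(1)$. Since $\sqrt N\,MSW_1(\mu_n,\nu_m)\ge\|U\|$ always holds, \eqref{eq:upper} proves the first assertion.

The variable $\|Z\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma$. By \eqref{eq:basic} and Lyapunov's theorem, $(\|Z\|^2-d)/\sqrt{2\tr\Sigma^2}$ converges in law to $N(0,1)$. The second assertion follows from $\|Z\|-\sqrt d=(\|Z\|^2-d)/(\|Z\|+\sqrt d)$.
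\end{proof}

\subsection{Proof of Theorem \ref{thm:sw}}
\begin{proof}
The Poincar\'e inequality tensorizes, and it implies $\mu(|h-\mu(h)|>u)\le Ce^{-cu}$ for 1-Lipschitz $h$ \cite{Le}. So Assumption \ref{as:mom} holds for every $q$, with a constant depending on $q$. Fix $q>\max(6,1/\epsilon)$. Then Assumption \ref{as:dim} holds, and $n^{1/q-1/2}\log n=o(1/d)$.

Let $\vartheta,\vartheta'$ be independent $N(0,I_d/d)$ vectors, independent of the samples. For $t\ge0$, let $j(u)=I_{u>t}$ and $A(t)=\E_\vartheta|\GG_{n,m}j_\vartheta|$. By symmetry and homogeneity,
\[
T:=2\int_0^\infty A(t)\,dt=\E\|\vartheta\|\cdot\sqrt N\,SW_1(\mu_n,\nu_m),\qquad\E\|\vartheta\|=1+O(1/d).
\]
It is therefore enough to expand $T$. Write $p=1-\Phi(t)$, $p_\vartheta=\mu(j_\vartheta)$, $s=\sqrt{p(1-p)}$ and $s_\vartheta=\sqrt{p_\vartheta(1-p_\vartheta)}$.

Let $X'$ be an independent copy of $X$, and let $\Xi=(\|X\|^2,\|X'\|^2,X^TX')/d$. Its mean is $\Xi_0=(1,1,0)$. Exponential concentration of $\|X\|$, and of $X^TX'$ given $X'$, yields
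\begin{equation}\label{eq:xi}
\E\|\Xi-\Xi_0\|^k\le C_kd^{-k/2},\qquad P(\|\Xi-\Xi_0\|>1/50)\le Ce^{-c\sqrt d}.
\end{equation}
For $h:\R\to\R$ of at most linear growth, let $K_h(u,v,\rho)=\E[h(g)h(g')]$, where $(g,g')$ is centered Gaussian with variances $u,v$ and covariance $\rho$. Then $\E_\vartheta[h_\vartheta(X)h_\vartheta(X')]=K_h(\Xi)$, and $K_h$ is smooth near $\Xi_0$.

\textbf{Step 1:} We show that $\E T=c_0+o(d^{-1/2})$. Within distance $1/50$ of $\Xi_0$, the covariance matrix of $(g,g')$ has eigenvalues in $[0.96,1.04]$. Differentiating its density shows that the first two derivatives of $K_j$ are at most $Ce^{-0.9t^2}$ there. Similarly, those of $u\mapsto1-\Phi(t/\sqrt u)$ are at most $Ce^{-0.45t^2}$. In the Taylor expansions at $\Xi_0$, the linear terms have mean zero. Since $\E p_\vartheta^2=\E K_j(\Xi)$, \eqref{eq:xi} gives, for $0\le t\le\log d$,
\begin{equation}\label{eq:p}
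|\E p_\vartheta-p|\le Ce^{-0.45t^2}/d,\qquad\E(p_\vartheta-p)^2\le Ce^{-0.9t^2}/d .
\end{equation}
For $p\le1/2$, the function $y\mapsto\sqrt{y(1-y)}$ differs from its tangent at $p$ by at most $Cp^{-3/2}(y-p)^2$ on $[0,1]$, and the tangent has slope at most $Cp^{-1/2}$. Therefore $|\E s_\vartheta-s|\le Ce^{-t^2/10}/d$ in this range.

Lemma \ref{lem:couple} with $k=1$ gives $\E A(t)=\sqrt{2/\pi}\,\E s_\vartheta+o(1/d)$, uniformly in $t$. For $t>\log d$, split according to whether $\|X\|\le2\sqrt d$ and use \eqref{eq:xi}:
\[
(\E A(t))^2\le\E p_\vartheta\le1-\Phi(t/2)+Ce^{-c\sqrt d}\,t^{-4}.
\]
Integrating these estimates proves the claim.

\textbf{Step 2:} We bound the fluctuations of $T_b=2\int_b^\infty A(t)\,dt$ for $b>0$. Write $\GG_{n,m}=\sum_i\omega_i(\delta_{x_i}-\mu)$, where the $x_i$ are all the observations and $\sum_i\omega_i^2=1$. Moving $x_i$ along a unit vector $v$ changes $T_b$ at a rate of at most
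\[
2|\omega_i|\,\E_\vartheta\big[|\vartheta^Tv|\,I_{\vartheta^Tx_i\ge b}\big]\le\frac{2|\omega_i|\,\|x_i\|}{db}.
\]
The tensorized Poincar\'e inequality gives $\Var T_b\le4L^2/(db^2)$.

\textbf{Step 3:} Put $\kappa(t)=\varphi(t)^2/(\sqrt{2\pi}\,s)$. We show that, for fixed $b$ and uniformly in $t\in[0,b]$,
\begin{equation}\label{eq:var}
\Var\big(A(t)-\kappa(t)\|U\|^2/d\big)=o(1/d).
\end{equation}
In this step constants may depend on $b$, and $\varphi$ means $\varphi(t)$. Let $H(y,z)=|y|-\kappa(t)z^2$. Since $\|U\|^2/d=\E_\vartheta(\vartheta^TU)^2$, the variance in \eqref{eq:var} equals
\[
\E_{\vartheta,\vartheta'}\Cov\big(H(\GG_{n,m}j_\vartheta,\vartheta^TU),\,H(\GG_{n,m}j_{\vartheta'},\vartheta'^TU)\big).
\]
Given $\vartheta,\vartheta'$, use Lemma \ref{lem:couple} with $k=4$ to replace the four arguments by
\[
(y,z,y',z')=\big(G(j_\vartheta),\vartheta^TZ,G(j_{\vartheta'}),\vartheta'^TZ\big).
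\]
The gradient of $H(y,z)H(y',z')$ grows at most cubically. By the Marcinkiewicz--Zygmund inequality, the sixth moments of all arguments are bounded by polynomials in $\|\vartheta\|$ and $\|\vartheta'\|$. By Cauchy--Schwarz, the replacement changes the variance by $o(1/d)$.

Next we estimate the covariances of $(y,z)$ with $(y',z')$. Let $\mathsf K_h$ be the operator on $L^2(\mu)$ with kernel $K_h(\Xi)$, and let $\Pi$ be the projection onto mean-zero functions. Then
\begin{equation}\label{eq:hs}
\E_{\vartheta,\vartheta'}\Cov_\mu(h_\vartheta,\tilde h_{\vartheta'})^2=\tr(\Pi\mathsf K_h\Pi\mathsf K_{\tilde h})\le\|K_h(\Xi)\|_2\,\|K_{\tilde h}(\Xi)\|_2 .
\end{equation}
Write $j=p+\varphi\iota+e$. The function $e$ is orthogonal to $1$ and $\iota$ under the standard normal law. So $K_e$ and its gradient vanish at $\Xi_0$: indeed $K_e(u,1,0)=K_e(1,v,0)=0$, and the derivative in $\rho$ is $(\E[g\,e(g)])^2=0$. By \eqref{eq:xi}, $\|K_e(\Xi)\|_2\le C/d$ and $\|K_\iota(\Xi)\|_2\le C/\sqrt d$.

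Put $r=\Cov(z,z')=\vartheta^T\Sigma\vartheta'$, $r_1=\Cov(y,y')$, $r_2=\Cov(y,z')$ and $r_3=\Cov(z,y')$. Then \eqref{eq:hs} shows that
\begin{equation}\label{eq:cov}
\sqrt d\,(r_1-\varphi^2r),\quad\sqrt d\,(r_2-\varphi r),\quad\sqrt d\,(r_3-\varphi r)\ \longrightarrow\ 0\quad\text{in }L^2 .
\end{equation}
Also $\E(dr^2)^2\le C$. Hence $d(r^2+r_1^2+r_2^2+r_3^2)$ is uniformly integrable.

By \eqref{eq:p}, $s_\vartheta-s\to0$ in probability. Moreover, $s_\vartheta\ge c$ outside an event of probability $Ce^{-cd}$. To see this, bound $j$ and $1-j$ from below by $\min\{1,(u-t)_+\}$ and $\min\{1,(t-u)_+\}$. The resulting lower bounds for $p_\vartheta$ and $1-p_\vartheta$ are $L$-Lipschitz in $\vartheta$ and have means bounded away from zero, so Gaussian concentration applies. The exceptional events for $\vartheta$ and $\vartheta'$ contribute $o(1/d)$ to the variance.

Off these events, use the Hermite expansion
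\[
|y|=\sqrt{2/\pi}\,s_\vartheta+\frac{y^2-s_\vartheta^2}{\sqrt{2\pi}\,s_\vartheta}+(\text{terms of order at least four}).
\]
It gives
\[
\Cov(H(y,z),H(y',z'))=\frac1\pi\Big[\frac{r_1^2}{s_\vartheta s_{\vartheta'}}-\frac{\varphi^2}{s}\Big(\frac{r_2^2}{s_\vartheta}+\frac{r_3^2}{s_{\vartheta'}}\Big)+\frac{\varphi^4r^2}{s^2}\Big]+O(r_1^4),
\]
where $|r_1|\le1$. By \eqref{eq:cov} the leading terms cancel, so $d$ times this expression tends to zero in probability. Uniform integrability gives convergence in mean. All estimates are uniform in $t\in[0,b]$, which proves \eqref{eq:var}.

\textbf{Step 4:} We have $\E\|U\|^2=d$ and $2\int_0^\infty\kappa(t)\,dt=c_1/2$. By the proof of Theorem \ref{thm:main}, $\|U\|^2/d-1=O_P(d^{-1/2})$. Integrate \eqref{eq:var} over $[0,b]$ using Minkowski's inequality, add Steps 1 and 2, and let $b\to\infty$. This gives
\[
T=c_0+\frac{c_1}2\Big(\frac{\|U\|^2}d-1\Big)+o_P(d^{-1/2})=c_0+c_1\Big(\frac{\|U\|}{\sqrt d}-1\Big)+o_P(d^{-1/2}).
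\]
The remaining assertions follow from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:test}}
\begin{proof}
Let $\Sigma_\mu,\Sigma_\nu$ be the two covariance matrices, $\bar\Sigma=\frac Nn\Sigma_\mu+\frac Nm\Sigma_\nu$, and $p=\min(q/2,2)$. Hilbert space has type $p$, so \eqref{eq:basic} gives, in the Frobenius norm,
\[
\E\|\hat\Sigma-\bar\Sigma\|_F\le Cd\,n^{1/p-1}\le Cd\,n^{1/q-1/2}\to0 .
\]
Thus the right side of \eqref{eq:test} equals $d+\Phi^{-1}(1-\alpha)\sqrt{2\tr\bar\Sigma^2}+o_P(\sqrt d)$. Part (1) now follows from Theorem \ref{thm:main}. Part (2) holds because $MSW_1(\mu_n,\nu_m)\ge\|\bar X-\bar Y\|$.

For (3), write $U=U_0+v$ with $v=\sqrt N(\E X_1-\E Y_1)$. Lemma \ref{lem:couple}, applied to each sample, gives $\|U_0\|^2=d+O_P(\sqrt d)$. Hence
\[
\|U\|^2=d+\|v\|^2+O_P(\sqrt d+\|v\|),
\]
which proves the first claim. For the second, the triangle inequality and the one-sample case of Theorem \ref{thm:main} give
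\[
\sqrt N\,MSW_1(\mu_n,\nu_m)\ge\big(3-\sqrt{N/n}-\sqrt{N/m}-o_P(1)\big)\sqrt d\ge(3-\sqrt2-o_P(1))\sqrt d .
\]
The right side of \eqref{eq:test} is $(1+o_P(1))d$, so the test rejects with probability tending to one.
\end{proof}

\begin{thebibliography}{99}
\bibitem{XH} X. Xu and Z. Huang, ``Central limit theorem for the Sliced 1-Wasserstein distance and the max-Sliced 1-Wasserstein distance,'' arXiv:2205.14624, 2022.
\bibitem{GKRS} Z. Goldfeld, K. Kato, G. Rioux, and R. Sadhu, ``Statistical inference with regularized optimal transport,'' arXiv:2205.04283, 2022.
\bibitem{dBGM} E. del Barrio, E. Gin\'e, and C. Matr\'an, ``Central limit theorems for the Wasserstein distance between the empirical and the true distributions,'' \emph{Ann. Probab.}, vol. 27, 1999.
\bibitem{XNW} J. Xi and J. Niles-Weed, ``Distributional convergence of the sliced Wasserstein process,'' in \emph{NeurIPS}, 2022.
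\bibitem{NWR} J. Niles-Weed and P. Rigollet, ``Estimation of Wasserstein distances in the spiked transport model,'' \emph{Bernoulli}, vol. 28, 2022.
\bibitem{NGSK} S. Nietert, Z. Goldfeld, R. Sadhu, and K. Kato, ``Statistical, robustness, and computational guarantees for sliced Wasserstein distances,'' in \emph{NeurIPS}, 2022.
\bibitem{Bo} M. T. Boedihardjo, ``Sharp bounds for max-sliced Wasserstein distances,'' arXiv:2403.00666, 2024.
\bibitem{BM} D. Bartl and S. Mendelson, ``On the structure of marginals in high dimensions,'' arXiv:2603.17291, 2026.
\bibitem{Ma} A. Maurer, ``A chain rule for the expected suprema of Gaussian processes,'' arXiv:1411.2635, 2014.
\bibitem{CR} Y. Chu and M. Raginsky, ``A chain rule for the expected suprema of Bernoulli processes,'' arXiv:2304.14474, 2023.
\bibitem{DF} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, 1984.
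\bibitem{BKN} P. J. Bickel, G. Kur, and B. Nadler, ``Projection pursuit in high dimensions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 115, 2018.
\bibitem{MZ} A. Montanari and K. Zhou, ``Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks,'' arXiv:2206.06526, 2022.
\bibitem{WGX} J. Wang, R. Gao, and Y. Xie, ``Two-sample test using projected Wasserstein distance,'' arXiv:2010.11970, 2020.
\bibitem{TS} B. T. Tran and N. Schreuder, ``Minimax-optimal two-sample test with sliced Wasserstein,'' arXiv:2510.27498, 2025.
\bibitem{BS} Z. Bai and H. Saranadasa, ``Effect of high dimension: by an example of a two sample problem,'' \emph{Statist. Sinica}, vol. 6, 1996.
\bibitem{CQ} S. X. Chen and Y.-L. Qin, ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \emph{Ann. Statist.}, vol. 38, 2010.
\bibitem{ZS} C. Zhu and X. Shao, ``Interpoint distance based two sample tests in high dimension,'' \emph{Bernoulli}, vol. 27, 2021.
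\bibitem{Vi} R. A. Vitale, ``Some comparisons for Gaussian processes,'' \emph{Proc. Amer. Math. Soc.}, vol. 128, 2000.
\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Cu} C. M. Cuadras, ``On the covariance between functions,'' \emph{J. Multivariate Anal.}, vol. 81, 2002.
\bibitem{Ch} S. Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, ``The CLT in high dimensions: quantitative bounds via martingale embedding,'' \emph{Ann. Probab.}, vol. 48, 2020.
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Zh} A. Zhai, ``A high-dimensional CLT in $W_2$ distance with near optimal convergence rate,'' \emph{Probab. Theory Related Fields}, vol. 170, 2018.
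\bibitem{Zv} N. Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle,'' \emph{Electron. J. Probab.}, vol. 29, 2024.
\end{thebibliography}

\end{document}
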